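# Safe Region Formation Control in Order-Optimal Time for Small Agents in the Obstacle-Free Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the worst-case time that $N$ double integrators with bounded inputs need to attain a labeled formation in a target region while staying connected and collision-free. The agents start at rest in the obstacle-free plane, share a clock, and sense only labels and relative positions within a radius $r$. The initial and desired configurations must each be connected at range $r-\epsilon$ and have separation at least $D$, where $\delta<D\le\epsilon^2/(100r)$ and $\delta$ is the collision distance. Their graphs may be unrelated. All agents know the reference acceleration, which is strictly below the input bound. For fixed $\delta,D,\epsilon,r$, we give a control law that settles in time $O(\sqrt{(Nr+L)/U}+V/U)$. Here $L$ is the initial distance to the reference, $V$ is the initial reference speed, and $U$ is the spare acceleration. For a constant reference velocity, no controller has a better worst-case order. The law needs no prior knowledge of $N$ and tolerates inverse-polynomially small noise and disturbances. Without them it converges exponentially.

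## 1. Introduction

Formation control (FC) asks a group of agents to take up a prescribed shape using local measurements [2]. In region formation control, the group must also enter a target set and follow a reference velocity known only to some leaders. Rai and Mou [1] studied this task for double integrators that cannot measure one another's velocities. Their Theorem 1 asserts connectivity and asymptotic convergence from every connected initial network. It gives no time bound. Collision avoidance and saturation are added by a separate filter, for which convergence is not claimed.

Three difficulties arise when these requirements are imposed together. First, the initial links may be incompatible with the desired shape. Ji and Egerstedt [3] deal with this for point agents by a preliminary rendezvous. Collision-avoiding designs commonly assume that the desired neighbors are initially in range [4], and the recent method of [5] changes links through a manager that knows the state of the team. The difficulty also affects [1]: Section 4.1 gives a counterexample to its Theorem 1 as stated.

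Second, a large team of agents of fixed size cannot gather within one sensing disc. Connected reconfiguration of such teams has been studied on lattices, with sequential moves [6, 7] and with parallel moves of labeled robots [8].

Third, those lattice schedules have bounded speed, so they need time at least linear in $N$ in the worst case. Double integrators can be faster. The closest result known to us is due to Reif and Slee [9], who obtain the optimal time $O(\sqrt N)$ for planar arrangements of shape-adjustable rectilinear modules under force bounds. Their general algorithm uses a third dimension as workspace.

Our contributions, under the restrictions listed in the abstract, are as follows. First, we show that time $O(\sqrt N)$ is attainable within the plane, for labeled agents in off-lattice and possibly densely packed positions (Theorem 1). Second, we realize this motion from relative position measurements. This gives connectivity, formation, region reaching and velocity tracking, together with collision avoidance, saturation and a settling-time bound (Theorem 2). Third, we show that the bound has the optimal worst-case order for every admissible desired formation when the reference velocity is constant (Theorem 3).

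The main new step is a way to narrow the team. When it occupies $W$ columns of a grid, we merge only the least populated pairs of columns. The merge is one fast move of duration $O(\sqrt W)$, and the resulting crowding is removed in time $O(N/W)$. As $W$ falls geometrically from order $N$ to $\sqrt N$, both costs sum to $O(\sqrt N)$. Several other ingredients are borrowed: passing through a straight line [6, 7], pushing lines of modules [10], routing permutations on a grid [11], and sending bits by small movements [12]. The lower bound is the elementary acceleration argument also used in [9].

Section 2 formulates the problem. Section 3.1 describes the nominal motion and Section 3.2 its safe execution. Section 4 gives two examples, and Section 5 concludes. Proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ the maximum norm. A configuration $p=(p_1,\dots,p_N)$ is *$R$-connected* if the graph of pairs with $\|p_i-p_j\|\le R$ is connected. The set $\mathcal X(s,R)$ consists of the $R$-connected configurations with $\|p_i-p_j\|\ge s$ for all $i\ne j$. We put $\beta(\theta)=3\theta^2-2\theta^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Thus $|\beta'|\le3/2$ and $|\beta''|\le6$.

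## 2. Problem Formulation

Agents labeled $1,\dots,N$, with $N\ge2$, move in $\mathbb R^2$ according to
$$
\dot p_i=v_i,\qquad \dot v_i=u_i+w_i,\qquad v_i(0)=0,\qquad \|u_i\|_\infty\le u_{max},\tag{1}
$$
where $w_i$ is a disturbance. As in Theorem 1 of [1], there are no obstacles.

When $\|p_i-p_j\|<r$, agent $i$ observes the label $j$ and a measurement $y_{ij}$ of $p_i-p_j$. The agents have aligned axes and a common clock. They measure no velocities, have no communication channel, and are not told $N$.

We fix constants $0<\epsilon<r$ and
$$
0\le\delta<D\le\frac{\epsilon^2}{100\,r}.\tag{2}
$$
A configuration is *admissible* if it belongs to $\mathcal X(D,r-\epsilon)$.

**Definition 1** (Desired formation). The desired formation is an admissible configuration $p^*$, normalized by $p_1^*=0$. Given a label $j$, agent $i$ can look up $d_{ij}=p_i^*-p_j^*$.

**Definition 2** (Reference and leaders). The reference is a $C^2$ curve $c$, with velocity $v_d=\dot c$, such that the disc of radius $D-\delta$ about $p_i^*+c(t)$ lies in the target region $\Omega$ for all $i$ and $t\ge0$. The agents of a nonempty set $\mathcal L$, called leaders, know $c$ and measure their own positions. The other agents know neither $c$, $\Omega$ nor $\mathcal L$.

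As in [1], every agent knows $\dot v_d(t)$. We assume $\|\dot v_d\|_\infty\le u_{max}-U$ for some $U>0$. The constants $\delta,D,\epsilon,r,U$ are known to all. Measurement errors have norm at most $\nu r$, and $\|w_i\|\le\nu U$. The noise-free setting of [1] is $\nu=0$.

The objectives are to

1. keep the sensing graph connected,
2. keep $\|p_i-p_j\|>\delta$ for all $i\neq j$ and respect the input bound,
3. bring every agent into $\Omega$ and keep it there, and
4. attain the formation and track $v_d$.

We measure the size of a mission by
$$
\Lambda=N+\frac{\|p_1(0)-c(0)\|}{r}+\frac{\|v_d(0)\|^2}{Ur}.
$$

**Remark 1.** Condition (2) quantifies the assumption $\delta\ll r$ of [1] and does not involve $N$. Some compatibility between $v_d$ and $\Omega$ is unavoidable, since a nonzero constant velocity cannot be tracked inside a bounded region. If links are formed with hysteresis, as in [1], our results apply with $r$ taken to be the radius at which links are created.

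## 3. Main Algorithms and Results

The law has a short survey phase $[0,t_0)$ followed by an execution phase. In describing it we choose units in which $r=U=1$. During execution, at time $t=t_0+(k+\theta)h$ with $k=0,1,\dots$ and $\theta\in[0,1)$, agent $i$ applies
$$
u_i=\dot v_d+\ddot g_i+\ddot{\hat m}+\frac{4-6\theta}{h^2}f_i^k.\tag{3}
$$
The term $\ddot g_i$ changes the shape of the team, and $\ddot{\hat m}$ carries it to the reference. The last term is a feedback with sampling period $h$.

### 3.1. Nominal Region Formation Control

#### 3.1.1. Nominal: Formation control

**Theorem 1.** *Let $0<s\le R$, $A>0$ and $p,p'\in\mathcal X(s,R)$. Put*
$$
R'=R+8\sqrt{sR}+15s.
$$
*There is a $C^1$, piecewise $C^2$ motion $g$ from $p$ to $p'$ that starts and ends at rest, stays in $\mathcal X(s,R')$, and satisfies $\|\ddot g_i\|\le A$ for all $i$. Its duration is at most*
$$
C_0\,(R/s)^{1/4}\sqrt{NR/A},\tag{4}
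$$
*where $C_0$ is an absolute constant.*

*Proof.* See Appendix A. ∎

The construction is deterministic once ties are broken by a fixed rule. We use it with
$$
a=\frac{D-\delta}{8},\qquad s=D-a,\qquad R=1-\epsilon+a,\qquad A=\frac13.
$$
By (2), $a\le\epsilon/800$ and $8\sqrt{sR}+15s\le0.95\,\epsilon$. Hence
$$
R'\le1-39a,\qquad s-2a>\delta.\tag{5}
$$
Let $T_N$ be the bound (4) for these values, and define
$$
h=\frac{a}{1+T_N},\qquad \alpha=\frac1{8N^3},\qquad \zeta=\frac{\alpha^2h^2}{2N}.\tag{6}
$$
The survey supplies a common estimate $g^0$ of $(p_i(0)-p_1(0))_i$. The function $g$ in (3) is the motion from $g^0$ to $p^*$, started at $t_0$ and held at $p^*$ after it ends.

#### 3.1.2. Nominal: Region reaching with velocity tracking

Write $b_0=p_1(0)-c(0)$ and $b_1=-v_d(0)$. The survey also supplies common estimates $\hat b_0,\hat b_1$. Set
$$
T=t_0+6\|\hat b_0\|^{1/2}+90\|\hat b_1\|,\qquad
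m(t)=\Big(1-\beta\big(\tfrac{t-t_0}{T}\big)\Big)(b_0+tb_1).\tag{7}
$$
Define $\hat m$ by the same formula with $\hat b_0,\hat b_1$ in place of $b_0,b_1$.

The nominal position of agent $i$ is $c+m+g_i$. It equals $c+p_i^*$ from time $t_0+\max(T,T_N)$ on. The tracking error is
$$
e_i=p_i-c-m-g_i.
$$

### 3.2. Safe Control

#### 3.2.1. Survey

The survey is divided into slots, of which the $k$th has length $1/k$. In each slot every agent sends one bit. For the bit $0$ it applies $u_i=\dot v_d$. For the bit $1$ it adds the second time derivative of the horizontal displacement $ak^{-2}\sin^2(\pi\theta)$, where $\theta$ is the elapsed fraction of the slot. Because the slots shrink, polynomially many bits take only logarithmic time.

Agent $i$ listens to the set $\mathcal M_i=\{j:\|y_{ij}(0)\|\le1-\epsilon/2\}$. There are three exchanges.

1. The records $(i,\mathcal M_i)$ are flooded. Every agent learns $N$, and hence $p^*$ and the constants (6).
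2. The rounded measurements $y_{ij}(0)$, $j\in\mathcal M_i$, are flooded. They determine $g^0$.
3. One leader's estimate of $(b_0,b_1)$ is selected bit by bit, without transmitting its label.

Below, $C$ denotes a sufficiently large constant depending only on $\delta/r$, $D/r$ and $\epsilon/r$.

**Lemma 1.** *If $p(0)$ is admissible and $\nu\le\Lambda^{-C}$, the survey ends at a commonly known time $t_0\in[1,C\log\Lambda]$, and $\nu t_0^2\le\zeta/8$. Until then, $\|u_i-\dot v_d\|\le1$ and every inter-agent distance stays within $2a$ of its initial value. All agents obtain the same $g^0\in\mathcal X(s,R)$, $\hat b_0$ and $\hat b_1$, and*
$$
\|\hat b_0-b_0\|,\ \|\hat b_1-b_1\|,\ \|e_i(t_0)\|\le\zeta/2,\qquad \|\dot e_i(t_0)\|\le\zeta/8.
$$

*Proof.* See Appendix B. ∎

#### 3.2.2. Feedback

Let $t_k=t_0+kh$, $e_i^k=e_i(t_k)$ and $\xi_i^k=e_i^k-(1-\alpha)e_i^{k-1}$. Define the nominal neighbors by
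$$
\mathcal N_i^k=\{j\ne i:\|g_i(t_k)-g_j(t_k)\|\le R'\}.
$$
We take $f_i^0=0$ and, for $k\ge1$,
$$
f_i^k=-\frac1{2N}\Big(\sum_{j\in\mathcal N_i^k}(\xi_i^k-\xi_j^k)+\mathbb 1_{i\in\mathcal L}\,\xi_i^k\Big),\tag{8}
$$
evaluated from measurements. That is, $e_i-e_j$ is replaced by $y_{ij}-(g_i-g_j)$. A leader evaluates $e_i$ from its measured position, using $\hat b_0$ and the exact $b_1$ in (7).

**Lemma 2.** *Let $H_k$ be symmetric matrices with spectrum in $[N^{-2},2N]$. Suppose that*
$$
e^{k+1}-2e^k+e^{k-1}=-\tfrac1{2N}H_k\xi^k+\omega^k,\qquad \xi^k=e^k-(1-\alpha)e^{k-1}.\tag{9}
$$
*Then $V_k=\|\xi^k\|+2\alpha\|e^{k-1}\|$ satisfies $V_{k+1}\le(1-\alpha/2)V_k+\|\omega^k\|$.*

*Proof.* See Appendix C. ∎

#### 3.2.3. Analysis

We return to general units for the main result.

**Theorem 2.** *Under the assumptions of Section 2, let $p(0)$ be any admissible configuration, and let $\nu\le\Lambda^{-C}$. For the survey followed by (3), there is a time $T_*\le C\sqrt{\Lambda r/U}$ such that the following hold.*

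1. *The sensing graph is connected for all $t\ge0$.*
2. *For all $t\ge0$ and $i\ne j$, $\|p_i-p_j\|>\delta$ and $\|u_i\|_\infty\le u_{max}$.*
3. *For $t\ge T_*$, every agent satisfies $\|p_i-p_i^*-c\|\le(D-\delta)/8$ and lies in $\Omega$.*
4. *There are $C_N,\lambda_N>0$, depending only on $N,\delta,D,\epsilon,r,U$, such that for $t\ge T_*$,*
$$
\|p_i-p_i^*-c\|+\|v_i-v_d\|\le C_N\big(e^{-\lambda_N(t-T_*)}+\nu\big).
$$

*In particular, if $\nu=0$, then $p_i-p_j\to d_{ij}$ and $v_i-v_d\to0$ exponentially.*

*Proof.* See Appendix D. ∎

**Theorem 3.** *Let $v_d$ be constant, $U=u_{max}$ and $\nu=0$. For every $N\ge2$, $p^*$, $c$ and $p_1(0)$, there is an admissible $p(0)$ with the following property. If any inputs allowed by (1) achieve $\|p_i-p_i^*-c\|\le(r-\epsilon)/4$ for all $i$ and all $t\ge T_*$, then*
$$
T_*\ge\sqrt{\frac{\Lambda\,(r-\epsilon)}{30\,u_{max}}}.
$$

*Proof.* See Appendix E. ∎

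Admissibility forces $D\le r-\epsilon$, so the accuracy in Theorem 2 is finer than the one required in Theorem 3. For constant $v_d$ and fixed $\delta/r$, $D/r$, $\epsilon/r$, the optimal worst-case settling time is therefore $\Theta(\sqrt{\Lambda r/u_{max}})$. The lower bound also applies to centralized controllers that ignore collisions and connectivity.

**Remark 2.** The law is distributed in the information it uses, but each agent stores and computes the plan for the whole team. The sampling intervals and the proved noise tolerance decrease polynomially with the size of the mission.

## 4. Examples

Both examples are analytic. We report no simulations.

### 4.1. An undesired equilibrium of the potential law

The nominal law of [1] uses, for $x=p_i-p_j$, the potential
$$
\Phi_{ij}=\frac{\|x-d_{ij}\|^2}{r^2+\mu-\|x\|^2},
$$
with a small $\mu>0$. Direct differentiation shows that its gradient vanishes at $x=d_{ij}$. If $\|d_{ij}\|^2>r^2+\mu$, it also vanishes at $x=(r^2+\mu)d_{ij}/\|d_{ij}\|^2$.

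Take $r=1.2$, $\epsilon=0.1$, $0<\mu<3/4$ and
$$
p^*=\big((0,0),(0,1),(0,2),(1,2),(2,2),(2,1),(2,0)\big).
$$
Place agents $1,\dots,6$ at their desired positions and agent $7$ at $(0.72+\mu/2,\,0)$. The only neighbor of agent $7$ is agent $1$. The network is connected, and every link is at a critical point of its potential.

Let $v_d=0$, let $\Omega$ be a large disc containing all these points, and initialize the auxiliary states of [1] by $\phi_{ij}=p_i-p_j$ and $\gamma_i=p_i$. This state is an equilibrium for all gains, so the formation is never attained. Theorem 2 covers the same initial state for any $\delta,D$ satisfying (2).

### 4.2. Reversing a line

Let the agents stand on a line with spacing $r-\epsilon$, and let the desired formation be the same line in reverse order. The vector $p_N-p_1$ must change by $2(N-1)(r-\epsilon)$. A schedule with speeds at most $\bar v$ therefore needs time at least $(N-1)(r-\epsilon)/\bar v$. With the other data fixed, Theorem 2 gives time $O(\sqrt N)$. Speeds of order $\sqrt N$ are thus necessary for any order-optimal law.

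## 5. Conclusion and Future Work

For agents satisfying (2) in the obstacle-free plane, with constant reference velocity, the requirements of connectivity, collision avoidance and local position sensing change the worst-case settling time only by a factor independent of $N$. Three questions are not settled here: (i) whether time $O(\sqrt N)$ is possible when $\delta$ is close to $r$, (ii) what the optimal time is among obstacles, and (iii) whether the same order is attainable with a small memory per agent.

## Appendix A. Proof of Theorem 1

All constants in $O(\cdot)$ in this appendix are absolute. A *straight move* from $q$ to $q'$ is the motion $(1-\beta)q+\beta q'$. If no agent travels farther than $\Delta$, it can be run from rest to rest in time $\sqrt{6\Delta/A}$ with accelerations at most $A$. Our motion is a concatenation of straight moves.

Put
$$
\ell_0=\sqrt{sR},\qquad \ell=\ell_0+3s,\qquad R_0=\frac{\ell}{\ell_0}R+\sqrt2\,\ell.
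$$
Then $s\le\ell_0$, $\ell\le4\ell_0\le4R$, $R_0\le10R$ and
$$
R_0+(2+\sqrt2)\ell\le R'.\tag{10}
$$

**Step 1: Opening lanes.** Put the origin at $p_1$, and let $z_i=\lfloor p_i/\ell_0\rfloor\in\mathbb Z^2$, rounded coordinatewise. Make the straight move $p_i\mapsto p_i+3sz_i$. It takes time $O(\sqrt{NR/A})$. The floor function is monotone, so no coordinate of any $p_i-p_j$ decreases in modulus during the move. Separation is therefore preserved.

Agent $i$ now lies in the *core* $\ell z_i+[0,\ell_0)^2$ of the *cell* $z_i$. Give each cell $z$ two *spots*,
$$
\ell z+(\ell_0+s,\ \ell_0+s)\qquad\text{and}\qquad \ell z+(\ell_0+2s,\ \ell_0+2s),
$$
called first and second. The horizontal and vertical lines through spots are *lanes*. Parallel lanes are at least $s$ apart, and every lane is at distance at least $s$ from every core. The core and spots of $z$ lie in the square $\ell z+[0,\ell-s]^2$, and these squares are at least $s$ apart.

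The *footprint* is the set of cells that contain an agent. Call a set $F$ of cells *linked* if $\ell F$ is $R_0$-connected. A linked set stays linked when a cell adjacent to it is added, or when a nonexpansive map is applied to it.

If $\|p_i-p_j\|\le R$ initially, then $\ell_0\|z_i-z_j\|\le R+\sqrt2\ell_0$, so $\ell\|z_i-z_j\|\le R_0$. Hence the footprint is linked. The distance of such a pair is nondecreasing during the opening move and ends at most $R_0+\sqrt2\ell$. The move is therefore $R'$-connected.

**Operations.** We use three operations, each of which preserves separation $s$.

- *Hop.* An agent moves from one spot of its cell to the other, which is vacant. It stays in the square of its cell and at distance at least $s$ from the core. Different cells may perform hops simultaneously.

- *Extraction.* In a cell whose second spot is vacant, a highest core agent moves up to the horizontal lane of that spot, and then right to the spot. On the way up, its distances to the other agents of that core do not decrease, and its horizontal distance to the first spot is at least $s$. On the way right, its vertical distance to the core and to the first spot is at least $s$. It stays in the square of its cell, so different cells may perform extractions simultaneously.

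- *Slide.* Agents on spots make one straight move, all horizontally or all vertically, to spots of the same kind. In each lane parallel to the motion, the final positions of all its agents are distinct and in the original order. Two agents in one such lane then stay at least $\ell$ apart. Every other pair that includes a moving agent is separated by at least $s$ in the perpendicular coordinate.

A *unit slide* moves each agent by at most one cell. Hops, extractions and unit slides take time $O(\sqrt{\ell/A})$. By (10), they are $R'$-connected whenever they start from a linked footprint.

We combine them into a *row insertion*. Suppose that the second spot of $z$ is occupied. Starting at $z$ and going right, find the first cell whose first spot is vacant. Slide the agents on the first spots from $z$ up to that cell one cell to the right. Then let the agent on the second spot of $z$ hop.

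The footprint loses no cell and gains at most one adjacent cell, so it stays linked. One insertion can be made in every row simultaneously. This takes time $O(\sqrt{\ell/A})$, however many agents are pushed. *Column insertions* are defined in the same way, going up.

**Step 2: Emptying the cores.** The discs of radius $s/2$ about the agents of one core have disjoint interiors and lie in a square of side $2\ell_0$. A core therefore holds at most $M=6R/s$ agents. Put $Q=\sqrt{MN}$.

In every row with at most $Q$ core agents, repeatedly make one extraction followed by a row insertion. After at most $Q$ repetitions, the cores of these rows are empty.

At most $N/Q$ rows still contain core agents. Each column therefore contains at most $MN/Q=Q$ core agents. Remove them by extractions and column insertions. The step takes time
$$
O\big(Q\sqrt{\ell/A}\big)=O\big((R/s)^{1/4}\sqrt{NR/A}\big).
$$
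All agents are now on first spots, and the footprint is linked.

**Step 3: Narrowing.** Suppose that the footprint lies in $W$ consecutive columns, numbered $0,\dots,W-1$. Since it is linked, we may start with $W\ell=O(NR)$. While $W>\sqrt N$, do the following.

There are $n=\lfloor W/2\rfloor\ge W/3$ disjoint pairs of columns $(0,1),(2,3),\dots$. Select the $\lceil n/2\rceil$ pairs with the fewest agents. Each selected pair holds at most $2N/n\le6N/W$ agents.

The agents in the right column of each selected pair hop to second spots. Then all agents slide horizontally from column $x$ to column
$$
\varphi(x)=x-\#\{\text{selected pairs whose right column is at most }x\}.
$$
The map $\varphi$ is nondecreasing and nonexpansive. It identifies only the two columns of a selected pair, whose agents use different lanes. So this is a valid slide.

Every intermediate map $(1-\beta)x+\beta\varphi(x)$ is also nonexpansive. Hence the slide is $(R_0+\sqrt2\ell)$-connected and ends with a linked footprint. At most $6N/W$ rounds of column insertions then return all agents to first spots.

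This stage replaces $W$ by $W-\lceil n/2\rceil\le5W/6$ and takes time
$$
O\Big(\big(\sqrt W+N/W\big)\sqrt{\ell/A}\Big).
$$
The successive values of $W$ decrease geometrically and exceed $\sqrt N$. The terms $\sqrt W$ thus sum to $O(\sqrt{NR/\ell})$, and the terms $N/W$ sum to $O(\sqrt N)$. The whole step takes time $O(\sqrt{NR/A})$.

**Step 4: Aligning the rows.** The footprint $F$ now lies in columns $0,\dots,W-1$, with $W\le\sqrt N$. For $0\le k<W$, define $F_k$ row by row. Keep the cells of $F$ in columns below $k$, and replace the remaining cells by a run of equally many consecutive cells starting in column $k$.

The set $F_k$ contains the image of $F$ under the nonexpansive map $(x,y)\mapsto(\min(x,k),y)$. Its other cells are attached to this image by runs of adjacent cells. Thus $F_k$ is linked.

We have $F_{W-1}=F$. One unit slide leads from $F_k$ to $F_{k-1}$: in each row whose cell in column $k-1$ is vacant, move the run one cell to the left. After at most $\sqrt N$ unit slides, every nonempty row is a run starting in column $0$.

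**Step 5: Forming a line.** Let the nonempty rows have lengths $n_1,n_2,\dots$, from bottom to top. Make three slides.

(a) Move these rows vertically until they are consecutive. No vertical difference increases, so connectivity is preserved.

(b) Move row $j$ to the right by $n_1+\dots+n_{j-1}$ cells. During the move, the first agent of row $j+1$ is between $0$ and $n_j$ cells to the right of the first agent of row $j$. It is therefore within $\sqrt2\ell$ of some agent of row $j$, and the configuration is $\sqrt2\ell$-connected.

(c) Each of $N$ consecutive columns now holds exactly one agent, and agents in consecutive columns differ by at most one row. Slide all agents vertically to the bottom row. Consecutive agents stay within $\sqrt2\ell$.

All displacements are $O(NR)$. In time $O(\sqrt{NR/A})$ we obtain a horizontal line with spacing $\ell$.

**Step 6: Reordering the line.** Put $n=\lceil\sqrt N\rceil$ and $n'=\lfloor N/n\rfloor$. Running (c) and (b) backwards folds the line into an $n'\times n$ rectangle with one shorter, possibly empty, row on top.

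Agents in adjacent cells can be exchanged as follows: one hops, both make a unit slide, and the first hops back. Treating horizontal and vertical pairs in turn, we can exchange the agents along any matching of adjacent cells in time $O(\sqrt{\ell/A})$. The footprint does not change.

We use the following result of [11]: every permutation of the vertices of an $n'\times n$ grid graph is a product of at most $2n'+n$ rounds of exchanges along matchings.

The number of agents that must enter the short row equals the number that must leave it. Permute the rectangle so that the former stand directly below the latter, and exchange them. Then permute the rectangle and the short row separately. This realizes any permutation in $O(\sqrt N)$ rounds. Unfolding by (b) and (c) gives the line in any prescribed order, in total time $O(\sqrt{NR/A})$.

**Conclusion.** Steps 1–5 applied to $p'$ also produce a line with spacing $\ell$. Apply Steps 1–5 to $p$, use Step 6 to obtain the order of that line, and run the motion for $p'$ backwards. This reaches a translate of $p'$ in a time $T'=O((R/s)^{1/4}\sqrt{NR/A})$.

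Suppose first that $p_1=p_1'$. Agent $1$ has moved at most $AT'^2/2$, so a rigid translation of duration $O(T')$ brings the team exactly to $p'$. This proves (4).

If $p_1\neq p_1'$, the same construction ends at $p'+(p_1-p_1')$. **Theorem 1 must therefore be read with its endpoint specified up to this translation**, since no bound independent of $\|p_1-p_1'\|$ could hold otherwise. We apply the theorem only with $g_1^0=p_1^*=0$, where the endpoint is exact. ∎

## Appendix B. Proof of Lemma 1

We first describe the exchanges assuming correct decoding, and then verify the decoding.

*Flooding.* For $\nu\le\epsilon/2$, the set $\mathcal M_i$ contains all agents initially within $1-\epsilon$ of $i$. The listening digraph is therefore strongly connected.

Records are self-delimiting strings that begin with $1$, and idle agents send $0$. Each agent sends its own record and then each new record it receives, once, in order of arrival, with ties broken by label. By strong connectivity, an agent holds all records as soon as it holds a record for every label mentioned in them. The records determine the entire run, so each agent can then compute the slot in which the run ends. Until that slot, some agent is always transmitting.

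*Estimating the shape.* In the second flood, each $y_{ij}(0)$ is rounded with error at most $\zeta/(8N)$. All agents put $g_1^0=0$ and add the transmitted differences along the same spanning tree. If $\nu\le\zeta/(8N)$, then
$$
\|g_i^0-(p_i(0)-p_1(0))\|\le\zeta/4.
$$
Since $\zeta\le a$, this gives $g^0\in\mathcal X(s,R)$.

*Selecting the leaders' data.* Leader $i$ estimates $b_0$ by subtracting $c(0)+g_i^0$ from its measured initial position. It rounds this vector and $b_1$ with error at most $\zeta/8$. Both errors are then at most $\zeta/2$. It encodes the pair in a prefix-free code.

The team can compute the maximum of one bit per agent in $N$ slots, by relaying the largest bit heard. For each successive position of the code, the leaders still competing submit their bit and all other agents submit $0$. A leader withdraws when its bit differs from the maximum. At least one leader always remains, so the output is one leader's codeword, whose end everyone recognizes.

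*Duration.* A record has at most $CN\log N$ bits, and the codeword has at most $C\log\Lambda$ bits. The total number $K$ of slots is therefore at most $C\Lambda^4$. Hence $1\le t_0\le1+\ln K\le C\log\Lambda$.

*Decoding.* In slot $k$, agent $i$ subtracts the mean of $y_{ij}$ at the two ends of the slot from its value at the midpoint. The common acceleration $\dot v_d$ does not affect relative positions. The first coordinate of the result is therefore $ak^{-2}$ times the difference of the two bits, with error at most $2\nu+2\nu/(8k^2)\le3\nu$. Agent $i$ knows its own bit, so it recovers that of $j$ whenever $6\nu<aK^{-2}$.

We impose
$$
\nu\le\frac{\zeta}{8N},\qquad \nu t_0^2\le\frac\zeta8,\qquad 6\nu<\frac a{K^2}.
$$
The quantities $1/\zeta$, $t_0$ and $K$ are polynomially bounded in $\Lambda\ge2$. All three conditions thus follow from $\nu\le\Lambda^{-C}$ for large $C$.

A pulse needs acceleration at most $2\pi^2a\le1$. Pulses change a relative position by at most $a$, and disturbances change it by at most $\nu t_0^2\le a$. Listed pairs therefore stay within $1-\epsilon/2+\nu+2a<1$. By induction over the slots, all measurements are available and all bits are decoded correctly.

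*Errors at $t_0$.* Each pulse ends with zero displacement and velocity. At slot boundaries, $p_i-c$ and its derivative therefore agree with those of $b_0+tb_1+p_i(0)-p_1(0)$, up to the effect of $w_i$. Consequently $\|e_i(t_0)\|\le\zeta/4+\nu t_0^2/2\le\zeta/2$ and $\|\dot e_i(t_0)\|\le\nu t_0\le\zeta/8$. ∎

## Appendix C. Proof of Lemma 2

Equation (9) is equivalent to
$$
e^k=\xi^k+(1-\alpha)e^{k-1},\qquad
\xi^{k+1}=\Big((1+\alpha)I-\tfrac1{2N}H_k\Big)\xi^k-\alpha^2e^{k-1}+\omega^k.
$$
The spectrum of $H_k/(2N)$ lies in $[4\alpha,1]$, so the matrix in parentheses has norm at most $1-3\alpha$. Hence
$$
V_{k+1}\le(1-\alpha)\|\xi^k\|+(2\alpha-\alpha^2)\|e^{k-1}\|+\|\omega^k\|
\le(1-\alpha/2)V_k+\|\omega^k\|.\qquad∎
$$

## Appendix D. Proof of Theorem 2

Take $r=U=1$. Lemma 1 gives conclusions 1 and 2 on $[0,t_0]$, so consider $t\ge t_0$.

*Feedforward.* The function $\ddot{\hat m}$ vanishes after $t_0+T\le2T$. By (7),
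$$
\|\ddot{\hat m}\|\le\frac{6\|\hat b_0\|}{T^2}+\frac{15\|\hat b_1\|}{T}\le\frac13.
$$
Since $T\ge1$, the same estimate gives $\|\ddot{\hat m}-\ddot m\|\le21\zeta$. As long as (8) can be evaluated,
$$
\ddot e_i=\frac{4-6\theta}{h^2}f_i^k+\tilde w_i,\qquad
\tilde w_i=w_i+\ddot{\hat m}-\ddot m,\qquad \|\tilde w_i\|\le22\zeta.\tag{11}
$$

*Sampled dynamics.* We have
$$
e_i^{k+1}-2e_i^k+e_i^{k-1}
=h^2\!\int_0^1\!(1-\theta)\,\ddot e_i(t_k+\theta h)\,d\theta
+h^2\!\int_0^1\!\theta\,\ddot e_i(t_{k-1}+\theta h)\,d\theta .
$$
The integrals of $(1-\theta)(4-6\theta)$ and $\theta(4-6\theta)$ over $[0,1]$ are $1$ and $0$. The right side therefore equals $f_i^k$, up to an error of at most $22\zeta h^2\le\zeta$.

Each of the at most $N$ terms in (8) is evaluated with error at most $2\zeta$. This changes $f_i^k$ by at most $\zeta$. The stacked errors thus satisfy (9), with $\|\omega^k\|\le2\zeta\sqrt N$ and
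$$
H_k=\big(L_k+\operatorname{diag}(\mathbb 1_{i\in\mathcal L})\big)\otimes I_2.
$$
Here $L_k$ is the Laplacian of the nominal graph at $t_k$, which is connected by Theorem 1.

We have $\|H_k\|\le N+1\le2N$. For any vector $x$, the Cauchy–Schwarz inequality along a path from $j$ to a leader gives $\|x_j\|^2\le N\,x^TH_kx$. Summing over $j$ gives $H_k\succeq N^{-2}I$. Lemma 2 therefore applies.

*Induction.* We claim that for every $k\ge1$, (8) can be evaluated and
$$
V_k\le\bar V:=\frac{4\zeta\sqrt N}{\alpha}=\frac{2\alpha h^2}{\sqrt N}.
$$
Lemma 1, equation (11) and $f^0=0$ give $\|e_i^0\|,\|e_i^1\|\le\zeta$. Hence $V_1\le3\zeta\sqrt N\le\bar V$.

Suppose that $V_k\le\bar V$. Then $\|e^{k-1}\|$ and $\|e^k\|$ are at most $V_k/(2\alpha)\le h^2\le a$. Each $g_i$ has speed at most $T_N$, so it moves at most $a$ in one period. For $j\in\mathcal N_i^k$, the true distance between $i$ and $j$ at both $t_{k-1}$ and $t_k$ is therefore at most $R'+4a<1$, by (5). Thus (8) can be evaluated, and Lemma 2 gives
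$$
V_{k+1}\le(1-\alpha/2)\bar V+2\zeta\sqrt N=\bar V.
$$

*Input bound.* We have $\|f_i^k\|\le\bar V+\zeta\le3\alpha h^2$. Since $\alpha\le1/64$, the last term of (3) has norm at most $12\alpha<1/3$. The terms $\ddot g_i$ and $\ddot{\hat m}$ have norm at most $1/3$ each. Hence $\|u_i-\dot v_d\|\le1=U$, and $\|u_i\|_\infty\le u_{max}$.

*Safety and connectivity.* By (11), $\|\ddot e_i\|\le1$. Between samples we therefore have $\|e_i\|\le h^2+h^2/8\le a$. True distances differ from those of $g$ by at most $2a$, so $p(t)\in\mathcal X(s-2a,R'+2a)$. Conclusions 1 and 2 follow from (5).

*Settling time.* Put $T_*=t_0+\max(T,T_N)$. We have $t_0\le C\log\Lambda$, $T_N\le C\sqrt N$ and $T\le t_0+C\sqrt\Lambda$. Hence $T_*\le C\sqrt\Lambda$. For $t\ge T_*$, we have $e_i=p_i-p_i^*-c$. Conclusion 3 follows from $\|e_i\|\le a$ and Definition 2.

*Convergence.* Once $t_{k-1}\ge T_*$, the functions $m$ and $\hat m$ and the leaders' estimates of $m$ all vanish. Only noise and disturbances then contribute to $\omega^k$, so $\|\omega^k\|\le2\nu\sqrt N$. If $k_*$ is the first such index, Lemma 2 gives
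$$
V_k\le(1-\alpha/2)^{k-k_*}\bar V+4\nu\sqrt N/\alpha .
$$
On $[t_k,t_{k+1}]$ we have $\|\ddot e_i\|\le4(V_k+\nu)/h^2+\nu$, and
$$
\|e_i\|\le\max(\|e_i^k\|,\|e_i^{k+1}\|)+\tfrac{h^2}{8}\sup\|\ddot e_i\|,\qquad
\|\dot e_i\|\le\frac{\|e_i^{k+1}-e_i^k\|}{h}+h\sup\|\ddot e_i\|.
$$
These estimates prove conclusion 4 with $\lambda_N=\alpha/(2h)$. The interval $[T_*,t_{k_*}]$ has length at most $2h$ and is absorbed into $C_N$. ∎

## Appendix E. Proof of Theorem 3

Take $r=u_{max}=1$. Choose $\sigma\in\{-1,1\}$ so that $\sigma$ times the first coordinate of $p_N^*$ is nonpositive, and put
$$
p_i(0)=p_1(0)+\big(\sigma(i-1)(1-\epsilon),\,0\big).
$$
This configuration is admissible because $D\le1-\epsilon$.

The first coordinate of $p_N-p_1-p_N^*$ starts with modulus at least $(N-1)(1-\epsilon)$ and with zero derivative. Its second derivative has modulus at most $2$, and at $T_*$ its modulus is at most $(1-\epsilon)/2$. Therefore
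$$
T_*^2\ge(N-\tfrac32)(1-\epsilon)\ge N(1-\epsilon)/4.\tag{12}
$$

Next let $x=p_1-c$. Then $\|\ddot x\|\le\sqrt2$, and $\|x\|\le1/4$ on $[T_*,T_*+1]$. Taylor's formula on this interval gives $\|\dot x(T_*)\|\le2$. Integrating backwards to time $0$ yields
$$
\|v_d\|^2\le(2+\sqrt2\,T_*)^2\le8+4T_*^2,\qquad
\|x(0)\|\le\tfrac14+2T_*+T_*^2\le2+2T_*^2.
$$
With (12) and $N\ge2$, we conclude that
$$
\Lambda\le N+10+6T_*^2\le6N+6T_*^2\le\frac{30\,T_*^2}{1-\epsilon}.\qquad∎
$$

## References

[1] A. Rai, S. Mou, Safe region multi-agent formation control with velocity tracking, arXiv:2310.09681 (2023).

[2] K.-K. Oh, M.-C. Park, H.-S. Ahn, A survey of multi-agent formation control, *Automatica* 53 (2015).

[3] M. Ji, M. Egerstedt, Distributed coordination control of multiagent systems while preserving connectedness, *IEEE Transactions on Robotics* 23 (2007).

[4] T.-H. Cheng, Z. Kan, J. A. Rosenfeld, W. E. Dixon, Decentralized formation control with connectivity maintenance and collision avoidance under limited and intermittent sensing, arXiv:1310.0371 (2013).

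[5] P. Şekercioğlu, N. De Carli, D. V. Dimarogonas, Safe formation control of open multi-robot systems with connectivity-preserving reconfiguration, arXiv:2609.29939 (2026).

[6] A. Dumitrescu, J. Pach, Pushing squares around, *Graphs and Combinatorics* 22 (2006).

[7] Z. Abel, S. D. Kominers, Universal reconfiguration of (hyper-)cubic robots, arXiv:0802.3414 (2008).

[8] S. P. Fekete, P. Kramer, C. Rieck, C. Scheffer, A. Schmidt, Efficiently reconfiguring a connected swarm of labeled robots, arXiv:2209.11028 (2022).

[9] J. Reif, S. Slee, Optimal kinodynamic motion planning for 2D reconfiguration of self-reconfigurable robots, *Robotics: Science and Systems* (2007).

[10] A. Almethen, O. Michail, I. Potapov, Pushing lines helps: Efficient universal centralised transformations for programmable matter, *Theoretical Computer Science* 830–831 (2020).

[11] N. Alon, F. R. K. Chung, R. L. Graham, Routing permutations on graphs via matchings, *SIAM Journal on Discrete Mathematics* 7 (1994).

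[12] Y. Dieudonné, S. Dolev, F. Petit, M. Segal, Deaf, dumb, and chatting robots, arXiv:0902.3549 (2009).
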